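# Higher-Order Envelopes and Trimmed Relative Deviation Bounds for Unbounded Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many sample points prevent a two-sided generalization bound for unbounded losses from holding with the true moment of the loss on both sides. Consider losses with a finite moment of order $\alpha>1$ and level sets of VC-dimension at most $d$, and discard the $k$ largest losses of each hypothesis. We prove that the uniform strong law of large numbers for relative deviations holds for all such families if and only if $k+1\ge \alpha d/(\alpha-1)$. For $\alpha>2$, the uniform central limit theorem holds for all of them if and only if $k+1\ge \alpha d/(\alpha-2)$. We also give finite-sample upper and lower bounds. No envelope is assumed: the proofs show instead that such a family always has an envelope in $d+1$ variables with a finite moment of order $\alpha$.

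## 1 Introduction

Uniform convergence results for unbounded losses classically assume an envelope, an integrable function that dominates the loss of every hypothesis. This assumption fails in simple problems such as importance weighting (Cortes et al., 2010). Following Vapnik (1998), Cortes, Greenberg, and Mohri (2013) replaced it with a moment condition. When the level sets of the losses have finite VC-dimension, their results state that, with high probability, the expected loss $\mathcal L(h)$ and the empirical loss $\widehat{\mathcal L}_S(h)$ of every hypothesis satisfy

$$
\mathcal L(h)-\widehat{\mathcal L}_S(h)\le \epsilon_m\,\mathcal L_\alpha(h)^{1/\alpha},
\qquad
\widehat{\mathcal L}_S(h)-\mathcal L(h)\le \epsilon_m\,\widehat{\mathcal L}_\alpha(h)^{1/\alpha},
$$

up to a small regularizing constant under the roots. Here $\epsilon_m$ tends to zero with the sample size $m$.

The first inequality uses the true $\alpha$th moment and the second uses the empirical one. The difference is unavoidable. Take the uniform distribution on $[0,1]$ and, as losses, the importance weights $1_A/|A|$ of intervals $A$. Shrinking $A$ around a sample point makes $\widehat{\mathcal L}_S(h)/\mathcal L_\alpha(h)^{1/\alpha}$ arbitrarily large, whatever the sample. In this example the damage is done by a single observation, which depends on $h$. We therefore ask: *how many of the largest losses of each hypothesis must be discarded for the true moment to control both sides?*

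Relative deviation bounds applied to the level sets show that $O(d\log m)$ points suffice, where $d$ is their VC-dimension. We prove that the answer does not depend on $m$, and we find it exactly. In the worst case over families of dimension $d$, the least number of discarded points is as follows.

| Required conclusion | Least number of points |
|---|---|
| Uniform strong law, for each distribution | $\lceil \alpha d/(\alpha-1)\rceil-1$ |
| Uniform convergence at a distribution-free rate | $\lfloor \alpha d/(\alpha-1)\rfloor$ |
| Uniform central limit theorem ($\alpha>2$) | $\lceil \alpha d/(\alpha-2)\rceil-1$ |

With a second moment, for instance, $2d-1$ points are needed for convergence and $2d$ for a distribution-free rate.

We also determine the worst-case error as a function of $m$, $d$, the confidence, and the number $k$ of discarded points, up to a factor depending only on $\alpha$. This finite-sample result has two restrictions. The lower bound assumes $m\ge 8k^3$. For $\alpha=2$, the upper bound has one additional term, which is negligible for fixed $k$.

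The main tool is a new maximal inequality. For non-negative functions whose level sets have VC-dimension at most $d$,

$$
\mathbb E\Big[\sup_{g}\ \min_{i\le d+1} g(z_i)\Big]\le 8(d+1)\,\sup_g \mathbb E[g(z)] .
$$

No such inequality holds with $d$ points in place of $d+1$.

We now turn to earlier work. Removing a fixed number of extreme terms is a classical topic for a single random variable. It can improve almost sure behavior (Mori, 1976), but it does not affect whether normalized sums converge in distribution (Kesten, 1993). Our results show that it does affect convergence in distribution over a family of functions. Trimmed means are also studied as robust estimators (Lugosi and Mendelson, 2021). The main uniform bound of Oliveira and Resende (2023) involves the expected supremum of the untrimmed process, which in our setting is finite only with an integrable envelope. Resende (2024) proves Gaussian approximations for trimmed means over VC-subgraph classes. To our knowledge, the existing results that dispense with an envelope let the number of discarded points grow with $m$. The later bounds for unbounded losses of Cortes et al. (2021) and Eshima et al. (2026) concern the first inequality above, which needs no trimming.

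Several of our ingredients are borrowed. Comparing trimmed and clipped sums is a standard step in the work on robust estimation just cited. Ghost samples much longer than the original sample go back to Devroye (1982) and Komlós et al. (1992), and counting small traces by random sampling goes back to Clarkson and Shor (1989). What we add is a cancellation in Pajor's form of Sauer's lemma, made with witnesses that are the same at all levels. It yields a finite moment at the critical order, which a tail bound at each separate level would not give. This moment decides the boundary cases in the table.

Section 2 fixes the notation. Section 3 proves the envelope bounds and shows that they are tight. Section 4 derives generalization bounds and limit theorems, first for all $\alpha>1$ (Section 4.1) and then for $\alpha>2$ (Section 4.2).

## 2 Preliminaries

Let $z_1,z_2,\ldots$ be drawn independently from a distribution $D$ over $\mathcal Z$, and let $\widehat D$ be the empirical distribution of $S=(z_1,\ldots,z_m)$. We write $Df$ and $\widehat Df$ for the corresponding expectations. The hypothesis set $H$ is countable, which avoids measurability questions. The loss $L(h,z)$ is non-negative, and

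$$
\mathcal L(h)=DL(h,\cdot),\qquad \widehat{\mathcal L}_S(h)=\widehat DL(h,\cdot),\qquad \mathcal L_\alpha(h)=DL^\alpha(h,\cdot).
$$

For the zero-one loss, the first two quantities are written $R(h)$ and $\widehat R_S(h)$.

Fix $\alpha>1$ and an integer $d\ge1$. Choose finite positive scales $\sigma(h)\ge\mathcal L_\alpha(h)^{1/\alpha}$, and let $F=\{L(h,\cdot)/\sigma(h):h\in H\}$. Thus $Df^\alpha\le1$ for all $f\in F$. We call the pair $(F,D)$ *admissible* if, for each $t>0$, the family

$$
Q_t=\big\{\{z:f(z)>t\}:f\in F\big\}
$$

has VC-dimension at most $d$. This is the weak VC-major condition of Baraud (2016). It holds in each of the following cases.

- The sets $\{L(h,\cdot)>t\}$, with $h\in H$ and $t>0$, together have VC-dimension at most $d$. Any scales are then allowed, in particular $\sigma(h)=\mathcal L_\alpha(h)^{1/\alpha}$ when this is positive.
- The losses have pseudo-dimension at most $d$, and $\sigma$ is constant.

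A family $\mathcal A$ of sets of positive probability defines $F_{\mathcal A}=\{D(A)^{-1/\alpha}1_A:A\in\mathcal A\}$. This is the normalized zero-one loss of the hypotheses $1_A$ when all labels are $0$. If $\mathcal A\cup\{\emptyset\}$ has VC-dimension at most $d$, we call $(F_{\mathcal A},D)$ a *binary* admissible pair. All our lower bounds use such pairs. In each of them, intersecting sets have equal probability, so $F_{\mathcal A}$ also has pseudo-dimension at most $d$.

Let $f_{(1)}\ge\cdots\ge f_{(m)}$ be the values of $f$ on $S$ in decreasing order, with $f_{(j)}=0$ for $j>m$. The *$k$-trimmed mean* is

$$
\widehat D^{(k)}f=\frac1m\sum_{j>k}f_{(j)},
$$

and $\widehat{\mathcal L}^{(k)}_S(h)=\widehat D^{(k)}L(h,\cdot)$. We study

$$
\Delta_k=\sup_{h\in H}\frac{|\widehat{\mathcal L}^{(k)}_S(h)-\mathcal L(h)|}{\sigma(h)}=\sup_{f\in F}|\widehat D^{(k)}f-Df|,
\qquad M_j=\sup_{f\in F}f_{(j)} .
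$$

For $k<k'$ and all $f\in F$,

$$
0\le \widehat D^{(k)}f-\widehat D^{(k')}f\le k'M_{k+1}/m. \tag{1}
$$

Given a confidence parameter $\delta$, we set

$$
\Lambda=\log\binom md+\log\frac1\delta .
$$

If $m\ge3d$, then $\Lambda\ge d\log(m/d)\ge d$. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ a constant depending only on $\alpha$. Their values may change from line to line.

## 3 Higher-order envelope bounds

We define the *envelope of order $j$* of $F$ by

$$
\Phi_j(z_1,\ldots,z_j)=\sup_{f\in F}\ \min_{i\le j}f(z_i).
$$

The usual envelope is $\Phi_1$, and $M_j$ is the maximum of $\Phi_j$ over all subsamples of size $j$. Nothing can be said for $j\le d$: if $\mathcal A$ consists of the $d$-element subsets of $N$ equally likely points, then $\Phi_d=(N/d)^{1/\alpha}$ everywhere. To treat $j>d$, we use the following form of Sauer's lemma.

**Lemma 1 (Pajor, 1985).** *A family $\mathcal T$ of subsets of a finite set shatters at least $|\mathcal T|$ subsets.*

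**Lemma 2.** *Let $(F,D)$ be admissible, with $F$ finite. There are non-negative functions $p_0,\ldots,p_d$ on $(0,\infty)$, each with integral at most one, such that for all $j>d$, $t\ge1$ and $\lambda>0$,*

$$
\frac{\lambda^j}{j!}\,e^{-\lambda/t}\,\Pr[\Phi_j^\alpha>t]\le\sum_{i=0}^d\frac{\lambda^{i+1}}{i!}\,p_i(t).
$$

**Proof.** Order $F$. For a finite set of indices $I$, let $f_I$ be the first function maximizing $\min_{l\in I}f(z_l)$, and let $f_\emptyset$ be the first function of $F$. The function $f_I$ depends only on $(z_l)_{l\in I}$. In particular, it does not depend on $t$. For $|I|=i$ and $l\notin I$, put $p_i(t)=\Pr[f_I^\alpha(z_l)>t]$. By independence,

$$
\int_0^\infty p_i(t)\,dt=\mathbb E[Df_I^\alpha]\le1 .
$$

Fix $t\ge1$ and an integer $n\ge0$. Let $\mathcal T$ be the family of traces $\{l\le n:f^\alpha(z_l)>t\}$, $f\in F$. Call $I\subseteq\{1,\ldots,n\}$ *covered* if it is contained in a trace, or equivalently in the trace of $f_I$. Call $I$ *isolated* if it equals the trace of $f_I$.

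Every isolated set belongs to $\mathcal T$. Every set shattered by $\mathcal T$ is covered and has at most $d$ elements. By Lemma 1, the number of isolated sets is therefore at most the number of covered sets of size at most $d$. Removing the isolated sets of size at most $d$ from both counts gives

$$
\#\{I:|I|=j,\ I\text{ isolated}\}\le\#\{I:|I|\le d,\ I\text{ covered but not isolated}\}.
$$

We take expectations. Markov's inequality gives $D(f_I^\alpha>t)\le1/t$. Conditioning on $(z_l)_{l\in I}$ thus shows that, for any $j\ge1$,

$$
\mathbb E\,\#\{I:|I|=j,\ I\text{ isolated}\}\ge\binom nj\Big(1-\frac1t\Big)^{n-j}\Pr[\Phi_j^\alpha>t]. \tag{2}
$$

If $I$ is covered but not isolated, then $f_I^\alpha(z_l)>t$ for some $l\le n$ outside $I$. For $|I|=i$, this has probability at most $(n-i)p_i(t)$. Hence, for $j>d$,

$$
\binom nj\Big(1-\frac1t\Big)^{n-j}\Pr[\Phi_j^\alpha>t]\le\sum_{i=0}^d\binom ni(n-i)\,p_i(t),
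$$

where the left-hand side is zero for $n<j$. Averaging over a Poisson variable $n$ with mean $\lambda$ gives the statement. ∎

**Theorem 3.** *For any admissible pair and any integer $r\ge1$,*

$$
\mathbb E\big[\Phi_{d+r}^{\alpha r}\big]\le\Big(\frac{8(d+r)}{r}\Big)^r .
$$

**Proof.** By monotone convergence, we may assume that $F$ is finite. Let $j=d+r$ and $t\ge 2j/r$, and apply Lemma 2 with $\lambda=rt$. Since $\lambda\ge2d$, we have $\lambda^i/i!\le2^{i-d}\lambda^d/d!$ for $i\le d$. Using also $j!/d!\le j^r$, we obtain

$$
rt^{r-1}\Pr[\Phi_j^\alpha>t]\le r^2\Big(\frac{ej}{r}\Big)^r\sum_{i=0}^d2^{i-d}p_i(t).
$$

We integrate over $t\ge2j/r$ and bound the probability by one for smaller $t$. This gives

$$
\mathbb E[\Phi_j^{\alpha r}]\le(2^r+2r^2e^r)(j/r)^r .
$$

The inequality $2^r+2r^2e^r\le8^r$ holds for $r=1,2$. It follows for larger $r$ by induction, since $e(1+1/r)^2<8$ for $r\ge2$. ∎

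The case $r=1$, applied to $g=f^\alpha$, is the inequality stated in the introduction. Each further point adds $\alpha$ to the order of the finite moment.

**Corollary 4.** *For any admissible pair, $m\ge d$ and $r\ge1$,*

$$
\mathbb E\big[M_{d+r}^{\alpha r}\big]\le\binom md\Big(\frac{8em}{r}\Big)^r .
$$

*Moreover, $M_{d+r}=o\big(m^{(d+r)/(\alpha r)}\big)$ almost surely as $m\to\infty$.*

**Proof.** Let $j=d+r$ and $Y=\Phi_j^{\alpha r}$. We may assume $j\le m$. The first statement follows from $\mathbb E[M_j^{\alpha r}]\le\binom mj\mathbb E[Y]$ and

$$
\binom mj=\binom md\binom{m-d}{r}\Big/\binom jr\le\binom md\Big(\frac{em}{j}\Big)^r. \tag{3}
$$

For the second, fix $\eta>0$. At $m=2^n$, the event $M_j^{\alpha r}>\eta m^j$ has probability at most $2^{nj}\Pr[Y>\eta2^{nj}]$. The sum of these bounds over $n$ is at most $2\,\mathbb E[Y]/\eta$. The Borel–Cantelli lemma applies, and the claim follows since $M_j$ is non-decreasing in $m$. ∎

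We next show that these bounds are tight. The construction modifies the familiar family of graphs of polynomials over a finite field. We use the inequality of Greenberg and Mohri (2014): a binomial variable with $j$ trials and success probability larger than $1/j$ is at least its mean with probability more than $1/4$.

**Theorem 5.** *Let $r\ge1$, $m\ge(d+r)^3$ and $0<\delta\le1/200$, and assume $\Lambda\ge15r$. There is a binary admissible pair $(F_{\mathcal A},D)$ on a finite space such that all sets of $\mathcal A$ have the same probability*

$$
p\le4400\,\frac rm\,e^{-\Lambda/r},
$$

*and, with probability more than $\delta$, one of them contains at least $d+r$ sample points.*

**Proof.** Let $j=d+r$ and $x=\Lambda/r$. Let $q$ be the largest power of two not exceeding $me^x/(1100j)$. For $x\ge15$ we have $e^x\ge8800(1+x)^2$, so $q\ge4(1+x)^2m/j$. Since $m\ge j^3$ and $j/r\le1+x$, this gives

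$$
q\ge4j^2,\qquad jm/q\le r^2/4. \tag{4}
$$

Let $D$ be uniform on $\mathbb F_q^2$, and fix $X_0\subset\mathbb F_q$ of size $\lfloor qr/j\rfloor+1$. The members of $\mathcal A$ are the sets

$$
\{(a,P(a)):a\in X_0\cup X_1\},
$$

where $P$ is a polynomial of degree less than $d$ and $X_1$ is a set of $d$ elements outside $X_0$. By (4), such sets $X_1$ exist, and each member has probability

$$
p=\frac{|X_0|+d}{q^2}\le\frac{2r}{jq}\le4400\,\frac rm\,e^{-x}.
$$

Suppose that $d+1$ points lie in one member. Their first coordinates are distinct, and at least one of the points has its first coordinate in $X_0$. The other $d$ points determine $P$, so every member containing them also contains that point. Hence $\mathcal A\cup\{\emptyset\}$ shatters no $d+1$ points.

For a set $I$ of $j$ sample indices, let $E_I$ be the event that the corresponding points have distinct first coordinates, that at least $r$ of these coordinates are in $X_0$, and that the points lie on the graph of a polynomial of degree less than $d$. On $E_I$, some member of $\mathcal A$ contains all $j$ points.

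By the binomial inequality and (4), the conditions on the first coordinates hold with probability more than $1/4-j^2/(2q)\ge1/8$. Given these coordinates, the last condition has probability $q^{-r}$. Let $N=\sum_I1_{E_I}$ and $\mu=\binom mjq^{-r}$. Then $\mathbb E[N]\ge\mu/8$. Moreover, $\binom mj\ge\binom md(m/(2j))^r$, so

$$
\mu\ge550^r\delta\ge200\,e^r\delta .
$$

Now let $|I'\setminus I|=u$, and condition on all first coordinates. List $I'$ with the indices of $I\cap I'$ first. On $E_{I'}$, the first $d$ points determine the second coordinates of the last $\min(u,r)$ points, whose indices are outside $I$. Therefore

$$
\Pr[E_I\cap E_{I'}]\le q^{-r-\min(u,r)} .
$$

For a given $I$, there are at most $(jm)^u/(u!)^2$ such sets $I'$. Separating the cases $u\ge r$ and $u<r$, and using (4),

$$
\mathbb E[N^2]\le\mu\Big(\mu+\sum_{u\ge0}\frac{(jm/q)^u}{(u!)^2}\Big)\le\mu\big(\mu+e^{2\sqrt{jm/q}}\big)\le\mu(\mu+e^r).
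$$

The Cauchy–Schwarz inequality now gives

$$
\Pr[N>0]\ge\frac{(\mathbb E[N])^2}{\mathbb E[N^2]}\ge\frac1{64}\cdot\frac{200\delta}{1+200\delta}>\delta. \qquad\blacksquare
$$

For this pair, $\binom mj\mathbb E[\Phi_j^{\alpha s}]\ge\delta p^{-s}$ for every $s>0$. Taking $s=r$ and using (3) gives $\mathbb E[\Phi_j^{\alpha r}]\ge(cj/r)^r$. Thus, only the constant $8$ in Theorem 3 can be improved. Taking $s>r$ and $\delta\to0$ shows that no moment of higher order is bounded over admissible pairs.

## 4 Generalization bounds for trimmed losses

We now apply these results to the trimmed empirical loss. For $k\ge d$, we write

$$
r=k+1-d,\qquad \gamma_k=\frac{k+1}{\alpha r},\qquad \theta_s=\frac1m\Big(\frac ms\,e^{\Lambda/s}\Big)^{1/\alpha}\quad(s\ge1).
$$

The bounds consist of three terms:

$$
B_1=\sqrt{\frac{d+\log(1/\delta)}{m}},\qquad
B_2=\Big(\frac km\Big)^{1-1/\alpha},\qquad
B_3=1_{r<\Lambda}\Big(1+\frac{r^2}{\Lambda}\Big)\theta_r .
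$$

The first is the rate for bounded losses, the second is the bias of trimming, and the third is the contribution of the largest losses that remain. Note that $r\le k$ and $B_3\le2r\theta_r$.

### 4.1 Bounded moment with $\alpha>1$

For the upper bounds, we assume

$$
m\ge3d,\qquad d\le k\le m,\qquad e^{-m}\le\delta\le1/2, \tag{5}
$$

and we set $K=\max(r,\Lambda)$ and $T=(24e^2m/K)^{1/\alpha}$. Then $d\le K\le2m$, $k\le2K$ and $T\ge1$. We first compare trimming with clipping at level $T$.

**Lemma 6.** *Let $(F,D)$ be admissible and assume (5). With probability at least $1-\delta/2$, for all $f\in F$,*

$$
\big|\widehat D^{(k)}f-Df-(\widehat D-D)(f\wedge T)\big|\le C_\alpha(B_2+B_3).
$$

**Proof.** By Corollary 4 and Markov's inequality, for each integer $s\ge1$,

$$
\Pr\Big[M_{d+s}^\alpha>24e\,\frac ms\,e^{\Lambda/s}\Big]\le3^{-s}\delta .
$$

With probability at least $1-\delta/2$, none of these events occurs. Then $M_{d+s}\le24e\,m\theta_s$ for all $s$, and $M_{d+s}\le T$ for $s\ge K$. Consequently,

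$$
-\frac{kT}{m}\le\widehat D^{(k)}f-\widehat D(f\wedge T)\le24e\sum_{r\le s<\Lambda}\theta_s .
$$

The moment condition gives $0\le Df-D(f\wedge T)\le T^{1-\alpha}$. Both $kT/m$ and $T^{1-\alpha}$ are at most $C(K/m)^{1-1/\alpha}$. Lemma 14 of the appendix completes the proof. ∎

**Theorem 7.** *Let $(F,D)$ be admissible and assume (5). If $\alpha\ne2$, then with probability at least $1-\delta$, for all $h\in H$,*

$$
\big|\widehat{\mathcal L}_S^{(k)}(h)-\mathcal L(h)\big|\le C_\alpha\,\sigma(h)\,(B_1+B_2+B_3).
$$

*For $\alpha=2$, the same holds with $B_1$ replaced by $\sqrt{(\Lambda/m)\log(e+m/\Lambda)}$.*

**Proof.** Let $V=\sup_f|(\widehat D-D)(f\wedge T)|$ and $u=\log(2/\delta)$. By Markov's inequality, $V\le e\|V\|_u$ with probability at least $1-\delta/2$, where $\|\cdot\|_u$ is the $L_u$ norm. Lemmas 14 and 15 of the appendix bound this norm as required, and Lemma 6 bounds the remaining difference. ∎

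Each of the three terms is necessary, already for the zero-one loss.

**Theorem 8.** *Let $k\ge d$, $m\ge8k^3$ and $e^{-m}\le\delta\le1/200$. There is a binary admissible pair such that*

$$
\Pr\big[\Delta_k\ge c\,(B_1+B_2+B_3)\big]>\delta .
$$

**Proof.** It suffices to give a pair for each term separately.

*The term $B_1$.* This is the classical bound for bounded losses. Take $2d$ equally likely points grouped in pairs, and the sets containing exactly one point of each pair. Trimming only lowers the empirical loss, so

$$
\Delta_k\ge\sup_A\big(D(A)-\widehat D(A)\big)=\frac1{2m}\sum_{i=1}^d|W_i|,
$$

where $W_i$ is the difference between the two sample counts in pair $i$. We have $\mathbb E[W_i^2]=m/d$ and $\mathbb E[W_i^4]\le4(m/d)^2$, hence $\mathbb E|W_i|\ge\frac12\sqrt{m/d}$. By the Paley–Zygmund inequality, $\Delta_k\ge\frac18\sqrt{d/m}$ with probability at least $1/16$. The standard lower bound on the tail of a fair binomial variable, applied to one set $A$, gives $\Delta_k\ge c\sqrt{\log(1/\delta)/m}$ with probability more than $\delta$. The larger of these two bounds is at least $cB_1$.

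*The term $B_2$.* Take a single set of probability $k/(2m)$. With probability at least $1/2$, it contains at most $k$ sample points. Its trimmed loss is then zero, and $\Delta_k=(k/(2m))^{1-1/\alpha}$.

*The term $B_3$.* Let $x=\Lambda/r$. If $x\le16$, then $B_3\le2r\theta_r\le CB_2$, so we may assume $x>16$. Put $u=\lceil r^2/\Lambda\rceil$ and $r'=r+u-1$. Then $u\le r$, and

$$
r'\le2r,\qquad d+r'=k+u\le2k,\qquad \Lambda/r'\ge x-1\ge15 .
$$

Theorem 5, applied with $r'$, gives sets of probability $p\le8800e\,(r/m)e^{-x}$. Since $x>16$, we have $mp\le r/(2x)\le u/2$. With probability more than $\delta$, some set contains $k+u$ sample points, and then

$$
\Delta_k\ge p^{-1/\alpha}\Big(\frac um-p\Big)\ge\frac{u}{2m}\,p^{-1/\alpha}\ge c\,u\,\theta_r\ge \frac c2B_3. \qquad\blacksquare
$$

For fixed $k\ge d$ and $\delta\le1/200$, the term $B_3$ is of order $m^{\gamma_k-1}$, and $\gamma_k>1/\alpha$. The worst-case error is therefore exactly of order

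$$
m^{-1/2}+m^{\gamma_k-1}. \tag{6}
$$

This includes $\alpha=2$, where $m^{\gamma_k-1}$ dominates the modified first term.

The pairs in Theorem 8 depend on $m$. For limit theorems we need a single pair.

**Lemma 9.** *For each $k\ge d$, there are a binary admissible pair and sample sizes $m_n\to\infty$ such that, for large $n$, the bound $\Delta_k\ge m_n^{\gamma_k-1-o(1)}$ holds at sample size $m_n$ with probability at least $1/400$. For $k<d$, the same holds with the bound $\Delta_k\ge m_n$.*

**Proof.** Let $k\ge d$. Put $l_n=l_02^{n^2}$ for $n\ge1$, where $l_0$ is large enough for Theorem 5 to apply with sample size $l_n$ and $\delta=1/200$. Place the resulting spaces in disjoint blocks, give block $n$ mass $2^{-n}$, and let $\mathcal A$ be the union of the families. A shattered set lies in one block, and its non-empty traces all come from the family of that block. The pair is therefore admissible.

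Let $m_n=2^{n+1}l_n$. By Chebyshev's inequality, block $n$ receives at least $l_n$ of the $m_n$ points with probability at least $1/2$. Hence, with probability at least $1/400$, a set of that block contains $k+1$ sample points.

Since $l_n=m_n^{1-o(1)}$, this set has probability $\pi_n\le m_n^{-\alpha\gamma_k+o(1)}$. This is $o(1/m_n)$ because $\alpha\gamma_k>1$. The claim follows from

$$
\Delta_k\ge\pi_n^{-1/\alpha}(1/m_n-\pi_n).
$$

For $k<d$, let block $n$ carry the $d$-element subsets of $N_n$ equally likely points. Any $k+1$ points of the block lie in one set, and $\pi_n$ can be made as small as needed by the choice of $N_n$. ∎

**Theorem 10.** *Let $k\ge0$ be fixed.*

1. *If $k+1\ge\alpha d/(\alpha-1)$, then $\Delta_k\to0$ almost surely for every admissible pair. Otherwise, there is a binary admissible pair for which $\Delta_k$ is not bounded in probability.*
2. *The convergence $\sup_{(F,D)}\Pr[\Delta_k>\epsilon]\to0$, with the supremum over admissible pairs, holds for every $\epsilon>0$ if and only if $k+1>\alpha d/(\alpha-1)$.*

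**Proof.** The condition in the first statement is equivalent to $k\ge d$ and $\gamma_k\le1$. If it fails, Lemma 9 applies.

Suppose that it holds. Choose $k'>k$ such that $r'=k'+1-d$ satisfies $1+(d+2)/r'<\alpha$. Apply Theorem 7 to $k'$ with $\delta=m^{-2}$. Since $e^\Lambda\le m^{d+2}$, the bound tends to zero, and the Borel–Cantelli lemma gives $\Delta_{k'}\to0$ almost surely. By (1) and Corollary 4,

$$
\Delta_k\le\Delta_{k'}+k'M_{k+1}/m=\Delta_{k'}+o(m^{\gamma_k-1})\to0
$$

almost surely. The second statement follows from (6) when $k\ge d$, and from Lemma 9 when $k<d$. ∎

For binary classification with a hypothesis set of VC-dimension $d$, the case $\alpha=2$ gives, almost surely and uniformly over $h$,

$$
\widehat R_S(h)\le R(h)+o(1)\sqrt{R(h)}+\frac{2d-1}{m}.
$$

The integer $2d-1$ cannot be lowered in general.

In the examples of Lemma 9, the trimmed loss is too large. Replacing any $k$ losses of a hypothesis with arbitrary non-negative values gives an average at least as large as the trimmed loss. Thus no such correction, Winsorization included, can succeed with fewer points.

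For a particular distribution, fewer points may suffice. Let $\mathbb S_{Q_t}(z_1^n)$ be the number of traces of $Q_t$ on $z_1,\ldots,z_n$.

**Proposition 11.** *Let $(F,D)$ be admissible, and suppose that $\mathbb E[\mathbb S_{Q_{n^{1/\alpha}}}(z_1^n)]=O(n^\rho)$. If $k+1>\alpha\rho/(\alpha-1)$, then $\Delta_k\to0$ in probability.*

**Proof.** Let $j=k+1$. Isolated sets are traces, so (2) with $t=n$, applied to the finite subfamilies of $F$, gives $\binom nj\Pr[\Phi_j^\alpha>n]=O(n^\rho)$. Hence $\Pr[M_j^\alpha>n]=O(m^jn^{\rho-j})$. For fixed $\eta>0$ and $n=\lfloor(\eta m)^\alpha\rfloor$, this tends to zero. Thus $M_{k+1}/m\to0$ in probability, and we conclude by (1) and Theorem 10 with a large $k'$. ∎

For the intervals of the introduction, taken with rational endpoints, the sets in $Q_{n^{1/\alpha}}$ have length at most $1/n$. A non-empty trace is determined by its extreme points, so the expected number of traces is at most $2n$. With $\alpha=2$, it therefore suffices to discard two points. One is not enough: with probability bounded away from zero, two sample points share a cell of the grid of mesh $m^{-2}$, and then $\Delta_1\ge1-1/m$.

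### 4.2 Bounded moment with $\alpha>2$

With more than two moments, discarding a number of points independent of $m$ restores the rate for bounded losses on both sides.

**Corollary 12.** *Let $\alpha>2$ and $k=d-1+\big\lceil\frac{2}{\alpha-2}(d+\log\frac1\delta)\big\rceil$. Let $(F,D)$ be admissible and assume (5). With probability at least $1-\delta$, for all $h\in H$,*

$$
\big|\widehat{\mathcal L}_S^{(k)}(h)-\mathcal L(h)\big|\le C_\alpha\,\sigma(h)\sqrt{\frac{d+\log(1/\delta)}{m}} .
$$

**Proof.** Let $v=d+\log(1/\delta)\le2m$. Then $r\le k\le C_\alpha v$, so $B_2\le C_\alpha B_1$. From $\binom md\le(em/d)^d$ and $d\log(v/d)\le v$, we get $\Lambda\le v\log(e^3m/v)$. Since $v/r\le(\alpha-2)/2$,

$$
B_3\le2\Big(\frac rm\Big)^{1-1/\alpha}e^{\Lambda/(\alpha r)}\le C_\alpha\Big(\frac vm\Big)^{1-1/\alpha}\Big(\frac mv\Big)^{1/2-1/\alpha}=C_\alpha B_1 .
$$

Theorem 7 gives the result. ∎

Our last result is a Donsker theorem without an envelope. The limiting covariance is that of the untrimmed mean.

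**Theorem 13.** *Let $\alpha>2$ and let $k\ge0$ be fixed. If $k+1\ge\alpha d/(\alpha-2)$, then for every admissible pair the process*

$$
G_m(f)=\sqrt m\,\big(\widehat D^{(k)}f-Df\big),\qquad f\in F,
$$

*converges in distribution in $\ell^\infty(F)$ to a tight centered Gaussian process with covariance $D(fg)-Df\,Dg$. Otherwise, there is a binary admissible pair for which $\sup_f|G_m(f)|$ is not bounded in probability.*

**Proof.** The condition is equivalent to $k\ge d$ and $\gamma_k\le1/2$. If it fails, Lemma 9 applies. Suppose that it holds.

Choose $k'>k$ such that $r'=k'+1-d$ satisfies $1+(d+1)/r'<\alpha/2$. By (1) and Corollary 4, replacing $k$ with $k'$ changes $G_m$ by $o(1)$, uniformly and almost surely. Apply Lemma 6 to $k'$ with $\delta=1/m$. Then $K=O(\log m)$, $T\to\infty$ and $B_2+B_3=o(m^{-1/2})$. Therefore

$$
\sup_f\big|G_m(f)-\sqrt m(\widehat D-D)(f\wedge T)\big|\to0
$$

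in probability. By the last statement of Lemma 15, for every $\eta>0$,

$$
\lim_{a\to\infty}\limsup_{m\to\infty}\Pr\Big[\sup_f\big|G_m(f)-\sqrt m(\widehat D-D)(f\wedge a)\big|>\eta\Big]=0. \tag{7}
$$

Fix $a$ and an integer $N\ge1$. The function $f\wedge a$ is within $a/N$ of $\frac aN\sum_{i=1}^N1_{f>ia/N}$. For every distribution $P$, each $Q_t$ has a $1/N$-cover in $L_2(P)$ of size at most $(CN)^{Cd}$ (van der Vaart and Wellner, 1996, Theorem 2.6.4). Thus $\{f\wedge a:f\in F\}$ has a $2a/N$-cover whose size has logarithm at most $CdN\log(CN)$. Its uniform entropy integral is finite, so this bounded countable class is Donsker (ibid., Theorem 2.5.2).

The map $f\mapsto f\wedge a$ is a contraction of $L_2(D)$, and $D(f-f\wedge a)^2\le a^{2-\alpha}$. Together with (7), this shows that $F$ is totally bounded in $L_2(D)$ and that $G_m$ is asymptotically equicontinuous for this distance.

Finally, for each fixed $f$, trimming changes $\sqrt m\,\widehat Df$ by at most $kf_{(1)}/\sqrt m$, which tends to zero in probability. The finite-dimensional distributions thus converge by the central limit theorem. Convergence in $\ell^\infty(F)$ follows (ibid., Theorems 1.5.4 and 1.5.7). ∎

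## 5 Conclusion

A family of losses with bounded moments and level sets of VC-dimension $d$ may have no envelope, but it always has one of order $d+1$. As a result, the failure of two-sided uniform convergence is caused by a bounded number of sample points for each hypothesis. We determined that number exactly, in the worst case, for the uniform law of large numbers and for the uniform central limit theorem. It depends only on $d$ and $\alpha$, so the trimming can be carried out without knowing the scale of the losses.

## Appendix A. Lemmas in support of Section 4

Throughout the appendix, $(F,D)$ is admissible, (5) holds, and $K$ and $T$ are as in Section 4.1.

**Lemma 14.** *We have $(K/m)^{1-1/\alpha}+\sum_{r\le s<\Lambda}\theta_s\le C_\alpha(B_2+B_3)$.*

**Proof.** If $r\ge\Lambda$, the sum is empty and $K=r\le k$. Otherwise, $K=\Lambda$ and $x=\Lambda/r>1$. Using $e^y\ge y^2/2$,

$$
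\frac{r^2}{\Lambda}\,\theta_r=\Big(\frac\Lambda m\Big)^{1-1/\alpha}x^{-2+1/\alpha}e^{x/\alpha}\ge\frac1{2\alpha^2}\Big(\frac Km\Big)^{1-1/\alpha}.
$$

For the sum, we use

$$
\frac{\theta_s}{\theta_r}\le\exp\Big(-\frac{\Lambda(s-r)}{\alpha rs}\Big).
$$

The ratios with $s\le2r$ are bounded by a geometric series with sum at most $1+2\alpha r^2/\Lambda$. There are at most $\Lambda$ other ratios, each at most $e^{-\Lambda/(2\alpha r)}\le8\alpha^2r^2/\Lambda^2$. ∎

The next lemma uses two known bounds for a countable family $\mathcal A$ of VC-dimension at most $d$. First, if $D(A)\le p\le1$ for all $A\in\mathcal A$, then for $u\ge1$,

$$
\Big\|\sup_{A\in\mathcal A}|\widehat D(A)-D(A)|\Big\|_u\le C\big(\sqrt{p\beta}+\beta\big),\qquad\beta=\frac{d\log(e/p)+u}{m}. \tag{8}
$$

This is the local bound on the expectation of Giné and Koltchinskii (2006, Theorem 3.1), combined with the concentration inequality of Bousquet (2002).

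Second, let $Y$ be the least non-negative number such that $|\widehat D(A)-D(A)|\le Y\sqrt{\max(D(A),\widehat D(A))}$ for all $A\in\mathcal A$. The two-sided relative deviation bounds of Cortes, Greenberg, and Mohri (2013) and Sauer's lemma give

$$
\Pr[Y>\epsilon]\le8\,(2em/d)^d\,e^{-m\epsilon^2/4}. \tag{9}
$$

We integrate these bounds over the levels, as in that paper and in Baraud (2016).

**Lemma 15.** *Let $V=\sup_f|(\widehat D-D)(f\wedge T)|$ and $u=\log(2/\delta)$. If $\alpha\ne2$, then*

$$
\|V\|_u\le C_\alpha\big(B_1+(K/m)^{1-1/\alpha}\big).
$$

*For $\alpha=2$, the same holds with $B_1$ replaced by $\sqrt{(\Lambda/m)\log(e+m/\Lambda)}$. Moreover, if $\alpha>2$ and $1\le a\le T$, then*

$$
\mathbb E\sup_f\big|(\widehat D-D)(f\wedge T-f\wedge a)\big|\le C\sqrt{\frac dm}\int_a^\infty\sqrt{t^{-\alpha}\log(et^\alpha)}\,dt+C\Big(\frac Km\Big)^{1-1/\alpha}.
$$

**Proof.** Let $Z_t=\sup_{A\in Q_t}|\widehat D(A)-D(A)|$, so that $V\le\int_0^TZ_t\,dt$. Every set in $Q_t$ has probability at most $\pi_t=\min(1,t^{-\alpha})$. Put $\beta_t=(d\log(e/\pi_t)+u)/m$. By (8) and Minkowski's inequality,

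$$
\|V\|_u\le C\int_0^T\big(\sqrt{\pi_t\beta_t}+\beta_t\big)\,dt .
$$

For $t\le T$, we have $1/\pi_t\le24e^2m/d$, hence $\beta_t\le C\Lambda/m\le CK/m$. The integral of $\beta_t$ is thus at most $C(K/m)^{1-1/\alpha}$.

If $\alpha>2$, then $\int_0^\infty\sqrt{\pi_t\log(e/\pi_t)}\,dt$ is finite, so the integral of $\sqrt{\pi_t\beta_t}$ is at most $C_\alpha B_1$. If $\alpha<2$, it is at most

$$
C_\alpha\sqrt{K/m}\;T^{1-\alpha/2}\le C_\alpha(K/m)^{1-1/\alpha}.
$$

The same computation on $[a,T]$, with $u=1$, proves the last statement.

For $\alpha=2$, let $Y_t$ be the variable in (9) for the family $Q_t$. Then $\|Y_t^2\|_u\le C\Lambda/m$, and for all $A\in Q_t$,

$$
|\widehat D(A)-D(A)|\le Y_t\sqrt{D(A)}+Y_t^2 .
$$

Since $\int_0^\infty(1+t)D(f>t)\,dt\le3/2$, the Cauchy–Schwarz inequality gives

$$
V\le\Big(\frac32\int_0^T\frac{Y_t^2}{1+t}\,dt\Big)^{1/2}+\int_0^TY_t^2\,dt .
$$

Hence $\|V\|_u\le C\sqrt{(\Lambda/m)\log(1+T)}+CT\Lambda/m$. The claim follows from $\log(1+T)\le C\log(e+m/\Lambda)$ and $T\Lambda/m\le C\sqrt{K/m}$. ∎
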